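# Optimal Progress Forecasts for Stochastic Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how early an optimizer of a noisy Lipschitz function can know when it will finish. Certifying an $\varepsilon$-optimal point takes about $H=\int(f^*-f+\varepsilon)^{-(d+2)}$ queries, a number that depends on the unknown function. We show that a valid deadline of this order can be announced polynomially before the run ends, and we determine the optimal trade-off between the deadline and the time of its announcement, up to logarithms. Our algorithm, **Pilot-Guided Pruning (PGP)**, evaluates its own future active sets at a few random points. Given an untrusted near-optimal point, or without one under a volume-doubling condition, it matches every competitor on every function with a slope margin. This includes competitors designed for that function. At a nondegenerate maximum in dimension $d\ge4$, a tight deadline costs $\tilde\Theta(\sqrt H)$ queries. We also determine the cost of estimating $H$ to any relative accuracy when $f^*$ is approximately known. In contrast, proving that a budget is too small costs as much as spending it.

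## 1. Introduction

Black-box optimization is used where evaluations are expensive, and its users need to know both when they may stop and how long that will take. For Lipschitz functions the first question is well understood. The cost of a certified $\varepsilon$-optimal point under noise is, up to logarithms,

$$H=\int\frac{dx}{(f^*-f(x)+\varepsilon)^{d+2}}$$

(de Montbrun & Gerchinovitz, 2024; Zhao, 2026). This formula does not answer the second question, because it involves $f$. Its value can lie anywhere between order $\varepsilon^{-2}$ and order $\varepsilon^{-(d+2)}$.

Shihab, Akter & Sharma (2026) put measurable progress at the center of their Certificate-Guided Pruning (CGP). They monitor the volume of the active set, which consists of the points not yet certified suboptimal, and they estimate the near-optimality dimension $\alpha$ from its decay. Extrapolating that decay carries no guarantee, since the remaining active set may be a plateau. Charging for a full plateau is safe, but in general it gives the right order only when the run is almost over.

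We show that one can do polynomially better. Deciding whether a given point will survive pruning requires only a small part of the future run. Performing that part first, for a few random points, measures active sets that have not yet been constructed. Table 1 shows the savings.

**Table 1.** Optimal query counts, up to logarithms. Here $\mu(r)$ is the volume of the $r$-optimal set.

| Instances | Certificate (known) | Tight deadline (this paper) |
|---|---|---|
| $\mu(r)\asymp r^{d-\alpha}$, $\alpha<d$ | $\varepsilon^{-(2+\alpha)}$ | $\varepsilon^{-\max\{2,\,(2+\alpha)(1-\alpha/d)\}}$ |
| Nondegenerate maximum, $d\ge4$ | $\varepsilon^{-(2+d/2)}$ | $\varepsilon^{-(1+d/4)}$ |
| $\mu(r)\lesssim r^{d-\alpha}$, $\alpha>0$, worst case, with a near-optimal hint | $\varepsilon^{-(2+\alpha)}$ | $\varepsilon^{-(2+\alpha)(2+d)/(2+d+\alpha)}$ |

We make four contributions. First, we give an optimizer that displays a valid deadline at all times, and we bound how quickly that deadline tightens (Sections 3 and 4). Second, we prove a matching lower bound for each individual function with a slope margin (Section 4). Third, we find the locally minimax cost of estimating $H$ to relative error $\gamma$, for all small $\gamma$ (Section 5). Fourth, we prove that no comparable shortcut exists for lower bounds on $H$ (Section 6).

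## 2. Problem Formulation

Let $\mathcal X=[0,1]^d$ carry the sup norm, and put $p=d+2$. We divide $f$ by its known Lipschitz bound. Fix $\varepsilon\in(0,1/32]$ and $\delta\in(0,1/4]$.

**Assumption 2.1 (Lipschitz continuity).** The function $f:\mathcal X\to\mathbb R$ is $1$-Lipschitz.

**Assumption 2.2 (Noise).** A query at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ known. The upper bounds use only sub-Gaussianity.

For lower bounds we say that $f$ has a *slope margin* if it is $\frac12$-Lipschitz. Instance-wise lower bounds for certification use the same kind of condition (Bachoc et al., 2021; Zhao, 2026).

Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d$ and $\sigma$ unless stated otherwise. A *dyadic* number is a power of two. Table 2 lists the notation.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\Delta=f^*-f$ | gap to the maximum $f^*$ |
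| $S_r=\{\Delta\le r\}$, $\mu(r)=\mathrm{Vol}(S_r)$ | near-optimal set and its volume |
| $H=H(f,\varepsilon)=\int(\Delta+\varepsilon)^{-p}$ | certification complexity |
| $V_0=\varepsilon^pH$ | volume of a flat top with that complexity |
| $s_V=\max\{\varepsilon,\min\{r\ge0:\mu(r)\ge V\}\}$ | depth of the best region of volume $V$ |

Since $\mu(\varepsilon)\ge\varepsilon^d$, we have $2^{-p}\varepsilon^d\le V_0\le1$.

An algorithm may receive a *hint* $x_0\in\mathcal X$, such as the output of a heuristic. The hint is not trusted.

**Definition 2.3 (Committed optimizer).** A committed optimizer announces a deadline $\hat B\ge\nu$ at a stopping time $\nu$. For every $1$-Lipschitz function and every hint, with probability at least $3/4$, it returns an $\varepsilon$-optimal point within $\hat B$ queries in total.

The trade-off between $\nu$ and $\hat B$ is governed by the *pilot complexity*

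$$P(V)=\int_{\mathcal X}\frac{dx}{(\Delta(x)+s_V)^2\,\big(V+(\Delta(x)+s_V)^d\big)},\qquad V\in(0,1]. \tag{1}$$

To interpret (1), note that a deadline well below $V\varepsilon^{-p}$ cannot be met if $f$ has a flat top of volume $V$. Excluding such a top from a region with gap $r$ takes $r^{-2}$ queries per location, at a density of $\min\{1/V,r^{-d}\}$ locations. A certificate always needs density $r^{-d}$.

## 3. Algorithm: Pilot-Guided Pruning

For a large constant $C_0$, set

$$r_j=2^{-j},\qquad J=\lceil\log_2(10/\varepsilon)\rceil,\qquad m=\lceil C_0\log(1/(\varepsilon\delta))\rceil,\qquad c_j=\lceil8\sigma^2m/r_j^2\rceil.$$

At level $j$, partition $\mathcal X$ into dyadic cubes of side $r_j$, and let $Q_j(x)$ be the cube containing $x$. For a cube $Q$ of level $j\le J$, let $Y_Q$ be the mean of $c_j$ evaluations at its center. We view $(Y_Q)$ as a random table fixed in advance. An evaluation is made when first needed and is then stored.

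**Algorithm 1: Prune$(Z)$**, for $Z$ finite or $Z=\mathcal X$.

Set $Z_0=Z$ and $\ell_{-1}=-\infty$. For $j=0,\dots,J$:

1. Read $Y_Q$ for every level-$j$ cube that meets $Z_j$.
2. Set $\ell_j=\max\{\ell_{j-1},\ \max_QY_Q-r_j\}$, where $Q$ ranges over those cubes.
3. Set $Z_{j+1}=\{z\in Z_j:Y_{Q_j(z)}+2r_j\ge\ell_j\}$.

The *main run* is Prune$(\mathcal X)$. This is standard successive elimination, with a dyadic version of the CGP active set. We write $A_j$ for its sets $Z_j$. It returns any point of $A_{J+1}$ and uses

$$\tau=\sum_{j=0}^Jc_j2^{jd}\,\mathrm{Vol}(A_j) \tag{2}$$

evaluations. A pilot bounds the volumes in (2) ahead of time.

**Algorithm 2: Pilot$(V)$.**

1. Draw $n=\lceil m^2/V\rceil$ independent uniform *probes*. Let $Z$ consist of the probes and the hint, if there is one.
2. Run Prune$(Z)$ on the same table. Before reading level $j$, count the number $k_j$ of probes in $Z_j$. Halt if $k_j\le4nV$ or $j=J$.
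3. If the halt occurs at level $j^*$, put $k_j=k_{j^*}$ for $j^*<j\le J$.
4. Return the forecasts $v_j=2k_j/n+V$ and the deadline $B(V)=2\sum_{j=0}^Jc_j2^{jd}v_j$.

**PGP** gives every other query to the main run. It shares the remaining queries in rotation among the pilots with $V\in\mathcal V=\{1,2^{-1},\dots,2^{-dJ}\}$. It stops with the main run, after $T\in[\tau,2\tau]$ queries.

At time $t<T$, PGP displays the deadline $B_t$, the minimum of $2\sum_jc_j2^{jd}$ and the deadlines of all finished pilots. For $t\ge T$ we put $B_t=T$.

## 4. Theoretical Analysis

We first show that pilots dominate the future active sets, then bound their cost, and finally prove optimality. Full proofs are in Appendix A.

**Lemma 4.1 (Good event).** With probability at least $1-\delta/2$, we have $|Y_{Q_j(x)}-f(x)|\le r_j$ for all $x$ and all $j\le J$. Call this event $\mathcal E$.

**Lemma 4.2 (Containment and domination).** Let $b=\max_Zf$. On $\mathcal E$, for $0\le j\le J+1$,

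$$Z\cap\{f\ge b-2r_j\}\subseteq Z_j\subseteq\{f\ge b-10r_j\},\qquad Z\cap A_j\subseteq Z_j.$$

In particular, $S_{2r_j}\subseteq A_j\subseteq S_{10r_j}$.

Domination makes a pilot valid whatever the hint. Sharpness requires a reasonably good point in $Z$. Call $V$ *accessible* if

$$\Delta(x_0)\le s_V/2\qquad\text{or}\qquad\mu(s_V/2)\ge V/m.$$

Every $V$ is accessible if the hint is $\varepsilon/2$-optimal. The same holds without a hint if $\mu(r)\le m\,\mu(r/2)$ for all $r\ge\varepsilon$.

**Theorem 4.3 (Forecast theorem).** For every $1$-Lipschitz $f$ and every hint, the following hold together with probability at least $1-\delta$.

1. **(Correctness)** PGP returns an $\varepsilon$-optimal point, and $T\asymp mH$.
2. **(Validity)** Every pilot satisfies $v_j\ge\mathrm{Vol}(A_j)\ge\mu(2r_j)$ for all $j\le J$. Moreover, $B_t\ge T$ for all $t$.
3. **(Sharpness)** For every accessible $V\in\mathcal V$, Pilot$(V)$ uses at most $Cm^3P(V)$ queries and satisfies $v_j\le4\mu(20r_j)+9V$ for all $j\le J$. Moreover,
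$$B_t\le Cm\,(H+V\varepsilon^{-p})\qquad\text{for all }t\ge Cm^4P(V).$$

For accessible $V\asymp V_0$, the displayed deadline is therefore within a constant factor of the actual running time after $\tilde O(P(V))$ queries.

**Theorem 4.4 (Lower bound).** Let $f$ have a slope margin and let $V\in(0,1]$. For every committed optimizer and every hint,

$$\mathbb P_f\big(\nu\le cP(V)\ \text{ and }\ \hat B\le cV\varepsilon^{-p}\big)<3/4.$$

*Proof sketch.* Raise a random set of volume at least $V$ to height $f^*$. Randomizing its grain size as well as its position hides the change from $cP(V)$ queries, so the optimizer still announces its deadline. Then hide a peak of height $2\varepsilon$ in the raised set. The deadline leaves too few queries to find it.

The two theorems combine into the main result.

**Theorem 4.5 (Instance optimality).** Let $f$ have a slope margin, and suppose every $V\in\mathcal V$ is accessible. Suppose some committed optimizer, possibly designed for $f$, satisfies $\mathbb P_f(\nu\le t,\ \hat B\le B)\ge3/4$. Then with probability at least $1-\delta$, PGP displays a valid deadline of at most $Cm(B+H)$ by time $Cm^4t$.

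The term $H$ is the cost of certification itself (Zhao, 2026, Corollary 10).

We now specialize to the margin condition of Shihab et al. Call a deadline *tight* if it is at most $H$ times a fixed power of $\log(1/\varepsilon)$. In the next statement $\delta$ is fixed, $\varepsilon\to0$, and constants may depend on $\alpha$ and the margin constants. The lower bounds concern functions with a slope margin.

**Corollary 4.6 (Rates).**

1. Suppose $\mu(r)\asymp r^{d-\alpha}$ on $(0,1]$, with $0\le\alpha<d$. Then $\tilde\Theta\big(\varepsilon^{-\max\{2,(2+\alpha)(1-\alpha/d)\}}\big)$ queries are necessary and sufficient for a tight deadline. No hint is needed.
2. Suppose $\mu(r)\lesssim r^{d-\alpha}$, with $0<\alpha\le d$, and the hint is $\varepsilon/2$-optimal. Then $\tilde O\big(\varepsilon^{-(2+\alpha)(2+d)/(2+d+\alpha)}\big)$ queries suffice. No smaller exponent holds for all such functions.

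A $C^2$ function whose maximizers are interior and nondegenerate satisfies part 1 with $\alpha=d/2$. This gives the square-root law in Table 1.

**Remark 4.7 (Comparison with volume monitoring).** In the setting of part 1, charging for a plateau on the current active set gives a deadline of about $\varepsilon^{-p}t^{-(d-\alpha)/(2+\alpha)}$ at time $t$. The optimal deadline is about $\varepsilon^{-p}t^{-\min\{(d-\alpha)/2,\ d/(2+\alpha)\}}$, until it reaches $H$. It falls polynomially faster for every $0<\alpha<d$.

## 5. PGP-Precise: Forecasts to Any Accuracy

The value of $H$ matters beyond its order. For $f$ with a slope margin that is $C^1$ near its maximizers, all interior, the optimal certification cost is asymptotic to $(d+1)(d+2)2^{-d}\sigma^2H\log(1/\delta)$, as $\delta\to0$ and then $\varepsilon\to0$ (Zhao, 2026, Theorem 18).

Suppose we are given a threshold $u$, such as an incumbent's value plus $\varepsilon$, with the promise

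$$\varepsilon/2\le u-f^*\le2\varepsilon. \tag{3}$$

We wish to estimate $H_u=\int(u-f)^{-p}$, which equals $H$ when $u=f^*+\varepsilon$. Define

$$R_f(\gamma)=\frac1{\gamma^2\varepsilon^2}+\int_{\mathcal X}\frac{dx}{(\Delta+\varepsilon)^2\big(\gamma^2V_0+(\Delta+\varepsilon)^d\big)}.$$

PGP-Precise uses the table to locate the gap of each probe within a constant factor. It then estimates the integrand almost without bias on a thinned set of probes. Appendix A.6 specifies it.

**Theorem 5.1 (Precise forecasts).** Let $f$ be $1$-Lipschitz, assume (3), and let $\gamma\in(0,1/2]$. With probability at least $0.9$, PGP-Precise returns a value in $[(1-\gamma)H_u,(1+\gamma)H_u]$ within $CR_f(\gamma)\log^4(1/(\varepsilon\gamma))$ queries.

This rate is optimal among the instances comparable to any given one. Let $\mathcal N(f)$ consist of the $1$-Lipschitz functions $f'$ that satisfy (3) and

$$H(f,\varepsilon)\le H(f',\varepsilon)\le CH(f,\varepsilon),\qquad R_{f'}(\gamma)\le CR_f(\gamma).$$

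**Theorem 5.2 (Local minimax lower bound).** Let $f$ have a slope margin, $u=f^*+\varepsilon$ and $\gamma\le c$. Suppose a procedure makes at most $n$ queries and, for every $f'\in\mathcal N(f)$, estimates $H_u(f')$ to relative error $\gamma$ with probability at least $0.9$. Then $n\ge cR_f(\gamma)/\log(1/\varepsilon)$.

## 6. Lower Forecasts: Hardness Cannot Be Shown Early

A deadline shows that a budget is sufficient. One might also want an early proof that a budget is insufficient, in order to abandon a hopeless run. This is impossible, because an undiscovered higher peak would make the rest of the domain cheap to prune.

**Theorem 6.1 (No early lower bounds).** Suppose a procedure makes at most $n\ge1$ queries and returns $\underline H$, with $\mathbb P_{f'}(\underline H\le H(f',\varepsilon))\ge0.9$ for every $1$-Lipschitz $f'$. Then for every $f$ with a slope margin,

$$\mathbb P_f\big(\underline H\le C(n+\varepsilon^{-2})\big)\ge0.8.$$

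This is sharp up to the factor $m$. We always have $H\gtrsim\varepsilon^{-2}$, and a run that is still going after $n$ queries shows $H\gtrsim n/m$.

Theorem 6.1 also explains why Theorem 5.1 needs a promise. Upper confidence bounds on near-optimal volumes are available at scales the optimizer has not reached, but a valid two-sided estimate of $H$ is not.

## 7. Related Work

Certified Lipschitz optimization goes back to Piyavskii (1972) and Shubert (1972). Integral formulas for its cost are due to Hansen et al. (1991) and Bachoc et al. (2021) without noise. With noise, the upper bound is due to de Montbrun & Gerchinovitz (2024) and the lower bound to Zhao (2026). Our main run follows the elimination and zooming tradition (Kleinberg et al., 2008; Bubeck et al., 2011). Wang et al. (2018) run elimination on random points and express their rates through level-set volumes. These works describe cost in terms of $f$, whereas we study the cost of learning that description. The question is prompted by Shihab et al. (2026), though our proofs use none of their theorems. The prior in the proof of Theorem 6.1 comes from Zhao (2026, Lemma 1).

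Estimating the size of a search tree by random probes is due to Knuth (1975). Stockmeyer (1985) proved worst-case bounds of square-root type for that problem, and Hendel et al. (2022) develop practical estimators for branch and bound. Simulating an algorithm locally on a sample is the paradigm of Parnas & Ron (2007), and fixing a sample size from a pilot goes back to Stein (1945). Our pilot combines these ideas. Kong & Valiant (2018) exhibit a related phenomenon in regression, where achievable accuracy can be estimated before it can be achieved. Lemma A.3 is a Gaussian counterpart of a lower bound of Lee & Valiant (2021) for mixtures of coins. To our knowledge, the trade-off (1) and the results of Sections 4 to 6 are new.

## 8. Conclusion

The time needed to announce a deadline of order $H+V\varepsilon^{-p}$ is governed by the integral $P(V)$. One anytime algorithm attains this trade-off for all accessible $V$, while at most doubling the cost of the underlying run. Precise forecasts are governed by $R_f(\gamma)$, and early proofs of hardness are impossible.

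**Limitations.** Constants are exponential in $d$, logarithmic factors are not optimized, and we report no experiments. The Lipschitz bound must be known, and the lower bounds need a slope margin. For inaccessible $V$ the deadlines remain valid but may be loose. The cost of obtaining a hint is not counted.

## Impact Statement

Valid deadlines may help in allocating expensive experiments. Like the certificates they forecast, they can fail if the assumed Lipschitz bound is wrong.

## Appendix A. Proofs

### A.1 Three tools

For $V\ge0$ put $\phi_V(r)=r^{-2}(V+r^d)^{-1}$. Thus $H=\int\phi_0(\Delta+\varepsilon)$ and $P(V)=\int\phi_V(\Delta+s_V)$.

**Lemma A.1 (Sums and integrals).** Let $a\ge1$ and $b,s>0$, with $bs\le1$. Then, with constants depending only on $a,b,d$,

$$\sum_{\text{dyadic }r\in[bs,1]}\mu(ar)\,\phi_V(r)\asymp\int\phi_V(\Delta+s).$$

*Proof.* Exchange the sum and the volume integral. A point $x$ contributes for the dyadic $r\in[\max\{bs,\Delta(x)/a\},1]$. This range is nonempty because $\Delta\le1$, and its least element is comparable to $\Delta(x)+s$. Since $2^{-p}\phi_V(r)\le\phi_V(2r)\le\phi_V(r)/4$, the contribution is comparable to $\phi_V(\Delta(x)+s)$. ∎

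Write $\mathbb P^n_f$ for the joint law of an algorithm's internal randomness and its first $n$ observations.

**Lemma A.2 (Random alternatives).** If a random function $f'$ satisfies $\mathbb E(f'(y)-f(y))^2\le a$ for every $y$, then $\mathbb E\,\mathrm{TV}(\mathbb P_f^n,\mathbb P_{f'}^n)\le\sqrt{na}/(2\sigma)$.

*Proof.* Let $x_t$ be the query points. The chain rule gives

$$\mathrm{KL}(\mathbb P_f^n\|\mathbb P_{f'}^n)=\frac1{2\sigma^2}\sum_{t\le n}\mathbb E_f\big(f'(x_t)-f(x_t)\big)^2.$$

Its average over $f'$ is at most $na/(2\sigma^2)$. Apply the inequalities of Pinsker and Jensen. ∎

**Lemma A.3 (Adaptive counting).** Let $b_1,\dots,b_M:\mathcal X\to[0,\beta]$ be nonzero on disjoint sets. Let $\mathbb P_q$ be the average of $\mathbb P^n_{f+\sum_i\theta_ib_i}$ over independent $\theta_i\sim\mathrm{Bernoulli}(q)$. If $0<q\le q(1+\eta)\le1/2$, then

$$\mathrm{TV}(\mathbb P_q,\mathbb P_{q(1+\eta)})\le\eta\beta\sqrt{nq}/\sigma.$$

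*Proof.* Let $n_i$ count the queries in $\{b_i>0\}$. Let $\Lambda_i$ be the likelihood ratio of their answers under $\theta_i=1$ against $\theta_i=0$. The density of $\mathbb P_q$ with respect to $\mathbb P_f^n$ is $\prod_i(1-q+q\Lambda_i)$. The score in $q$ is therefore $\sum_i\xi_i$, where

$$\xi_i=\frac{\Lambda_i-1}{1-q+q\Lambda_i}=\frac{\mathbb E[\theta_i-q\mid\text{data}]}{q(1-q)}.$$

The posterior is a product measure. Hence, for $i\ne k$, $\mathbb E_q\xi_i\xi_k$ is proportional to $\mathbb E(\theta_i-q)(\theta_k-q)=0$.

Let $\mathbb E^i$ denote expectation given $\theta_i=0$. Using $1-q+q\Lambda_i\ge q(1+\Lambda_i)$ and the bound of squared Hellinger distance by relative entropy,

$$\mathbb E_q\xi_i^2=\mathbb E^i\frac{(\Lambda_i-1)^2}{1-q+q\Lambda_i}\le\frac2q\,\mathbb E^i\big(\sqrt{\Lambda_i}-1\big)^2\le-\frac2q\,\mathbb E^i\log\Lambda_i\le\frac{\beta^2\,\mathbb E^in_i}{q\sigma^2}.$$

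Since $\mathbb E^in_i\le2\mathbb E_qn_i$, the Fisher information satisfies $I(q)\le2n\beta^2/(q\sigma^2)$ for all $q\le1/2$. For every event $G$ we have $|\partial_q\mathbb P_q(G)|\le\frac12\sqrt{I(q)}$. Integrating from $q$ to $q(1+\eta)$ proves the claim. ∎

### A.2 Proofs of Lemmas 4.1 and 4.2

*Step 1: The good event.* An entry $Y_Q$ of level $j$ differs from the value at the center of $Q$ by more than $r_j/2$ with probability at most $2e^{-m}$. On $Q$, the function is within $r_j/2$ of that value. A union bound over at most $2^{dJ+1}$ cubes proves Lemma 4.1.

*Step 2: Containment.* Work on $\mathcal E$. Every cube that is read contains a point of $Z$, so $\ell_i\le b$. If $f(z)\ge b-2r_j$ and $i<j$, then

$$Y_{Q_i(z)}+2r_i\ge f(z)+r_i\ge b.$$

This proves the first inclusion. In particular, a best point of $Z$ always survives, so $\ell_j\ge b-2r_j$. Every $z\in Z_{j+1}$ then satisfies $f(z)\ge\ell_j-3r_j\ge b-10r_{j+1}$. The second inclusion is trivial for $Z_0$.

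*Step 3: Domination.* Let $\ell_i^{\mathcal X}$ be the thresholds of the main run. We claim that $Y_Q-r_i\le\ell_i^{\mathcal X}$ for every cube $Q$ of level $i$. If $Q\subseteq A_i$, this holds by definition. Otherwise the main run discarded an ancestor $Q'$ at some level $h<i$. Then, for $x\in Q$,

$$Y_Q-r_i\le f(x)\le Y_{Q'}+r_h<\ell_h^{\mathcal X}\le\ell_i^{\mathcal X}.$$

So the thresholds of Prune$(Z)$ never exceed those of the main run. Both use the same table, which gives $Z\cap A_j\subseteq Z_j$. ∎

### A.3 Proof of Theorem 4.3

*Step 1: Correctness.* On $\mathcal E$, the set $A_{J+1}$ is nonempty and lies in $S_{5r_J}\subseteq S_\varepsilon$. Since $c_j\asymp mr_j^{-2}$, equation (2) and Lemmas 4.2 and A.1 give $\tau\asymp mH$.

*Step 2: Probe counts.* Fix $V\in\mathcal V$ and write $s=s_V$. The sets $A_j$ depend only on the table, so they are independent of the probes. We have $nV\ge m^2$ and may assume $m\ge8$. By Chernoff's bounds, each of the following statements, for each $j$, fails with probability at most $e^{-m}$.

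- (a) If $\mathrm{Vol}(A_j)\ge V$, at least $n\mathrm{Vol}(A_j)/2$ probes lie in $A_j$.
- (b) At most $2n\max\{\mu(20r_j),V\}$ probes lie in $S_{20r_j}$.
- (c) If $s>\varepsilon$, at most $2nV$ probes lie in $\{\Delta<s\}$, a set of volume at most $V$.
- (d) If $\mu(s/2)\ge V/m$, some probe lies in $S_{s/2}$.

There are $O(J^2)$ statements over all $V$ and $j$. For large $C_0$, they hold together with $\mathcal E$ with probability at least $1-\delta$.

*Step 3: Validity.* Domination and (a) give $\mathrm{Vol}(A_j)\le v_j$ for $j\le j^*$. For $j>j^*$, use $A_j\subseteq A_{j^*}$. Therefore $B(V)\ge2\tau\ge T$.

*Step 4: Sharpness.* Let $V$ be accessible. By the hint or by (d), $Z$ meets $S_{s/2}$. Lemma 4.2 then gives $Z_j\subseteq S_{s/2+10r_j}$.

Suppose $j\le j^*$ and $k_j>4nV$. We claim that $r_j\ge s/20$. If $s=\varepsilon$, this follows from $r_J>\varepsilon/20$. If $s>\varepsilon$ and $r_j<s/20$, then $Z_j\subseteq\{\Delta<s\}$, which contradicts (c).

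It follows that $Z_j\subseteq S_{20r_j}$, and (b) gives $k_j\le2n\mu(20r_j)$. At every other level $k_j\le4nV$. Thus $v_j\le4\mu(20r_j)+9V$, and Lemma A.1 gives $B(V)\lesssim m(H+V\varepsilon^{-p})$.

*Step 5: Cost.* The pilot reads level $j$ only if $k_j>4nV$. It then reads at most $k_j+1\le3n\mu(20r_j)$ cubes, all contained in $S_{21r_j}$. Their number is therefore at most

$$\mu(21r_j)\min\{3n,r_j^{-d}\}\lesssim\frac{m^2\mu(21r_j)}{V+r_j^d}.$$

Multiply by $c_j$ and sum over $r_j\ge s/20$. Lemma A.1 bounds the total by $Cm^3P(V)$. There are $O(m)$ pilots, so by time $Cm^4P(V)$ either this pilot or the whole run has finished. ∎

### A.4 Proof of Theorem 4.4

Let $G$ be the event in the statement, and suppose $\mathbb P_f(G)\ge3/4$.

*Step 1: A random flat top.* Let $r$ range over the dyadic numbers in $[\max\{s_V,32\varepsilon\},1]$. Let $N_r$ count the dyadic cubes of side $r$ that meet $S_r$, and put $K_r=\lceil V/r^d\rceil$. Since $N_rr^d\ge\mu(r)\ge V$, we have $K_r\le N_r$. Define

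$$w_r=\frac{N_r}{K_rr^2}\ge\mu(r)\phi_V(r),\qquad w=\sum_rw_r.$$

By Lemma A.1, $w\gtrsim P(V)$. Choose $r$ with probability $w_r/w$, and then choose $K_r$ of its $N_r$ cubes uniformly. Let $E$ be the closure of their union, and put

$$f_E=\max\{f,\ f^*-\mathrm{dist}(\cdot,E)\}.$$

This function is $1$-Lipschitz. It equals its maximum $f^*$ on $E$, and $\mathrm{Vol}(E)\ge V$.

*Step 2: The flat top goes unnoticed.* The slope margin gives $\Delta\le3r/2$ on $E$. If $f_E(y)\ne f(y)$, then

$$\mathrm{dist}(y,E)<\Delta(y)\le\tfrac32r+\tfrac12\mathrm{dist}(y,E). \tag{4}$$

Hence both $\mathrm{dist}(y,E)$ and $\Delta(y)$ are less than $3r$. At most $7^d$ cubes are that close to $y$, and $0\le f_E-f\le\Delta$. Therefore

$$\mathbb E\big(f_E(y)-f(y)\big)^2\le\sum_{r>\Delta(y)/3}\frac{w_r}w\cdot\frac{7^dK_r}{N_r}\,\Delta(y)^2=\frac{7^d}w\sum_{r>\Delta(y)/3}\frac{\Delta(y)^2}{r^2}\le\frac{12\cdot7^d}w.$$

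The event $G$ is determined by the first $\lfloor cP(V)\rfloor$ observations and the internal randomness. For small $c$, Lemma A.2 yields a set $E$ with $\mathbb P_{f_E}(G)\ge5/8$. Fix this $E$.

*Step 3: A hidden peak.* As $r\ge32\varepsilon$, the set $E$ contains $M\ge\max\{8,V/(8\varepsilon)^d\}$ cubes of side $4\varepsilon$ with disjoint interiors. Let $z$ be the center of a uniformly chosen one, and put

$$f_{E,z}=\max\{f_E,\ f^*+2\varepsilon-\|\cdot-z\|\}.$$

If $\|y-z\|\ge2\varepsilon$, then $\mathrm{dist}(y,E)\le\|y-z\|-2\varepsilon$, so the value at $y$ is unchanged. Thus, for every $y$,

$$\mathbb E_z\big(f_{E,z}(y)-f_E(y)\big)^2\le4\varepsilon^2/M\lesssim\varepsilon^p/V.$$

The $\varepsilon$-optimal sets of the functions $f_{E,z}$ are the disjoint balls of radius $\varepsilon$ about the centers.

*Step 4: The deadline is missed.* Put $B=\lfloor cV\varepsilon^{-p}\rfloor$. Let $G_z$ be the event that $G$ occurs and no point within $\varepsilon$ of $z$ has been returned by time $B$. On $G$ we have $\nu\le\hat B<B+1$, so $G_z$ is determined by time $B$.

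By disjointness, $\mathbb E_z\mathbb P_{f_E}(G_z)\ge5/8-1/8$. For small $c$, Lemma A.2 then gives $\mathbb E_z\mathbb P_{f_{E,z}}(G_z)\ge3/8$. On $G_z$ the optimizer fails for $f_{E,z}$. This contradicts Definition 2.3. ∎

### A.5 Proofs of Theorem 4.5 and Corollary 4.6

*Theorem 4.5.* Let $c$ be the constant of Theorem 4.4. If $B>c\varepsilon^{-p}$, the initial deadline of PGP suffices. Otherwise take the least $V\in\mathcal V$ with $cV\varepsilon^{-p}\ge B$. Theorem 4.4 forces $t>cP(V)$. By minimality, $V\varepsilon^{-p}\lesssim B+\varepsilon^{-2}\lesssim B+H$. Now apply Theorem 4.3. ∎

*Corollary 4.6(1).* Lemma A.1 gives $H\asymp\varepsilon^{-(2+\alpha)}$, so $V_0\asymp\varepsilon^{d-\alpha}$. For $V\ge V_0$ we have $s_V\asymp V^{1/(d-\alpha)}$ and $\mu(s_V/2)\gtrsim V$. Such $V$ are therefore accessible when $\varepsilon$ is small.

The dyadic sum for $P(V)$ has terms of order $r^{d-\alpha-2}/(V+r^d)$. Up to constants, they are largest at $r\asymp s_V$ or at $r\asymp V^{1/d}$. Hence

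$$P(V)=\tilde\Theta\big(V^{-2/(d-\alpha)}+V^{-(2+\alpha)/d}\big).$$

Apply Theorem 4.3 with dyadic $V\in[V_0,2V_0]$. Apply Theorem 4.4 with $V$ a polylogarithmic multiple of $V_0$. Inverting the display also gives Remark 4.7.

*Corollary 4.6(2).* For $r\ge\varepsilon$ we have $\mu(r)\le(2r)^pH$. For $V\in[V_0,2V_0]$ it follows that

$$\mu(r)\phi_V(r)\lesssim\min\{r^{-2-\alpha},\ r^d\varepsilon^{-p}\}.$$

The two bounds meet at $\rho=\varepsilon^{p/(p+\alpha)}$. Summing gives $P(V)\lesssim\rho^{-2-\alpha}$, which is the stated rate.

For sharpness, let $E\subseteq\mathcal X$ be a cube of volume $\rho^{d-\alpha}$, and take

$$f(x)=-\min\big\{\tfrac12\|x\|,\ \rho+\tfrac12\mathrm{dist}(x,E)\big\}.$$

For $r<\rho$ we have $\mu(r)\le(2r)^d$. For $r\ge\rho$ we have $\mu(r)\lesssim\rho^{d-\alpha}+r^d$. So the margin condition holds, and $H\lesssim\varepsilon^{-2}+\rho^{-2-\alpha}\lesssim\rho^d\varepsilon^{-p}$.

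Let $V=\Lambda\rho^d$ with $\Lambda\ge1$ polylogarithmic. For small $\varepsilon$ we have $V\le\mathrm{Vol}(E)$, so $s_V\le\rho$. Integrating (1) over $E$ gives $P(V)\gtrsim\rho^{-2-\alpha}/\Lambda$. Theorem 4.4 completes the proof. ∎

### A.6 Proof of Theorem 5.1

Use the table of Section 3 with $m=\lceil C_0\log(1/(\varepsilon\gamma))\rceil$. For large $C_0$, the event $\mathcal E$ has probability at least $0.99$. Condition on a table in $\mathcal E$.

Put $g=u-f$. By (3), $g\asymp\Delta+\varepsilon$, so $H_u\asymp H$.

*Step 1: Layers.* Let $j(x)$ be the first $j$ with $u-Y_{Q_j(x)}\ge4r_j$. It exists because $g\ge\varepsilon/2\ge5r_J$. If $j(x)\ge j$, then $g(x)\le10r_j$. If $j(x)=j$, then also $g(x)\ge3r_j$. Write $D_j=\{x:j(x)=j\}$.

*Step 2: Estimating the integrand.* For $x\in D_j$, put $a=u-Y_{Q_j(x)}$ and $t=g(x)/a-1$. Then $|t|\le1/4$.

Take $m$ independent means $\bar y_i$, each of $\lceil\sigma^2/r_j^2\rceil$ fresh evaluations at $x$. The variables $t_i=(u-\bar y_i)/a-1$ satisfy $\mathbb Et_i=t$ and $\mathbb Et_i^2\le1/4$. Define

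$$W(x)=a^{-p}\sum_{k=0}^m\binom{-p}k\,t_1\cdots t_k.$$

We have $\sum_{k\ge0}\big|\binom{-p}k\big|2^{-k}=2^p$. Minkowski's inequality and the binomial series therefore give

$$\mathbb EW(x)^2\le(2/a)^{2p}\le r_j^{-2p},\qquad\big|\mathbb EW(x)-g(x)^{-p}\big|\le2^{p-m}a^{-p}\le\tfrac\gamma4\,g(x)^{-p}.$$

*Step 3: One estimate.* Given a guess $h$ of $H_u$, draw $n_j=\lceil C_1/(\gamma^2hr_j^p)\rceil$ uniform probes $z_{ji}$ for each $j\le J$. Read the table along each probe to determine $j(z_{ji})$. Set

$$\hat H=\sum_{j=0}^J\frac1{n_j}\sum_{i=1}^{n_j}\mathbf 1\{z_{ji}\in D_j\}\,W(z_{ji}),$$

computing $W$ only where the indicator is one. The bias is at most $\gamma H_u/4$. The variance is at most

$$\frac{\gamma^2h}{C_1}\sum_j\mathrm{Vol}(D_j)\,r_j^{-p}\le\frac{10^p\gamma^2hH_u}{C_1}.$$

Take $C_1$ large. By the inequalities of Chebyshev and Hoeffding, except with probability $e^{-m/8}$, the median of $m$ independent copies differs from $H_u$ by at most

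$$\gamma H_u/4+\gamma\sqrt{hH_u}/8. \tag{5}$$

*Step 4: The algorithm.* PGP-Precise starts at $h=4(2/\varepsilon)^p\ge4H_u$ and halves $h$ repeatedly. It returns the first median that is at least $h$.

Only $O(m)$ guesses exceed $H_u/4$, and (5) holds for all of them with probability at least $0.99$. In that case the algorithm cannot stop while $h>4H_u$, and it must stop once $h\le H_u/2$. It therefore stops with $h\in(H_u/4,4H_u]$, and its error is at most $\gamma H_u/2$.

*Step 5: Cost.* Fix a guess $h>H_u/4$. One copy uses $n=\sum_jn_j\lesssim m/(\gamma^2V_0)$ probes. By Step 1, the expected number of level-$j$ cubes it reads is at most $\mu(11r_j)\min\{n,r_j^{-d}\}$. By Lemma A.1, these reads cost $O(m^2R_f(\gamma))$ in expectation.

The fresh evaluations of one copy have expected cost

$$\lesssim m\varepsilon^{-2}\sum_jn_j\mathrm{Vol}(D_j)\lesssim m\gamma^{-2}\varepsilon^{-2}.$$

There are $O(m^2)$ copies over these guesses. By Markov's inequality, their total cost is $O(m^4R_f(\gamma))$ with probability at least $0.99$. ∎

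### A.7 Proof of Theorem 5.2

Put $V=\gamma^2V_0$. *Raising* a cube $E$ means taking the maximum with $f^*-\mathrm{dist}(\cdot,E)$. This preserves the maximum value and the Lipschitz bound $1$, and it can only increase $H$ and $V_0$.

*Step 1: The effect of raising.* Let $E$ have side $\rho\gtrsim\varepsilon$. Splitting the integrals at distance $3\rho$ from $E$ gives

$$\int\phi_0(\mathrm{dist}(\cdot,E)+\varepsilon)\lesssim\frac{\rho^d}{\varepsilon^p},\qquad\int\phi_V(\mathrm{dist}(\cdot,E)+\varepsilon)\lesssim\frac{\rho^d}{\varepsilon^2V}+\frac1{\rho^2}.$$

These integrals bound the increases in $H$ and in $R_f(\gamma)$, respectively. The term $\rho^{-2}$ comes from distances above $3\rho$. It can be dropped if $\rho^d\gtrsim V$, or if raising changes $f$ only within distance $3\rho$ of $E$.

In either case, raising any $O(V_0/\rho^d)$ such cubes increases $H$ by $O(H)$ and $R_f(\gamma)$ by $O(\gamma^{-2}\varepsilon^{-2})$. The result therefore lies in $\mathcal N(f)$, when the constant defining that class is large enough.

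*Step 2: The term $\gamma^{-2}\varepsilon^{-2}$.* Obtain $f_1$ by raising one cube of volume $V_0$. Let $f_2=f_1+\kappa$, where $\kappa=C_2\gamma\varepsilon$. For small $\gamma$ we have $\kappa\le\varepsilon/2$, so both functions lie in $\mathcal N(f)$. Both values of $H_u$ are $O(H)$, and

$$H_u(f_2)-H_u(f_1)\ge V_0\kappa\varepsilon^{-p-1}=C_2\gamma H.$$

For large $C_2$ the procedure thus distinguishes $f_1$ from $f_2$. Lemma A.2 gives $n\gtrsim\gamma^{-2}\varepsilon^{-2}$.

*Step 3: The dominant scale.* Let the dyadic $r\in[\varepsilon,1]$ maximize $R_r=\mu(r)\phi_V(r)$. By Lemma A.1 and Step 2, it suffices to prove $n\gtrsim R_r$. We may assume $R_r\ge C_3\gamma^{-2}\varepsilon^{-2}$ for a large constant $C_3$. Then

$$\mu(r)\ge C_3\,(V_0+\gamma^{-2}r^d). \tag{6}$$

Since also $R_r\le\mu(r)r^{-p}\le2^pH$, we get $V\ge\varepsilon^d$. Let $\rho$ be the largest dyadic number not exceeding $\min\{r,V^{1/d}\}$. Then $\rho\ge\varepsilon/2$.

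*Step 4: Independent sites.* Let $N\ge\mu(r)/r^d$ be the number of dyadic cubes of side $r$ meeting $S_r$. We have $\mu(\varepsilon)\le2^pV_0$. By (6), at most $N/2$ of these cubes have more than half their volume in $S_\varepsilon$.

Among the others, select $M\ge7^{-d}N/2$ cubes at mutual distance at least $6r$. In each, choose a dyadic subcube $E_i$ of side $\rho$ with at most half its volume in $S_\varepsilon$. Put

$$b_i=\big(\Delta-\mathrm{dist}(\cdot,E_i)\big)_+.$$

As in (4), $b_i\le3r$, and $b_i$ vanishes at distance $3r$ or more from $E_i$. So the $b_i$ are nonzero on disjoint sets. Step 1 applies, since either $\rho=r$ or $\rho^d\asymp V$.

For $\theta\in\{0,1\}^M$, the function $f_\theta=f+\sum_i\theta_ib_i$ is obtained by raising the cubes with $\theta_i=1$. It satisfies

$$H_u(f_\theta)=H+\sum_i\theta_ia_i,\qquad\tfrac14\rho^d\varepsilon^{-p}\le a_i\lesssim\rho^d\varepsilon^{-p}.$$

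The lower bound on $a_i$ comes from integrating over $E_i\setminus S_\varepsilon$.

*Step 5: Two priors.* Let $k=V_0/\rho^d$ and $q=k/M$. Then $k\ge\gamma^{-2}$. By (6), $k\le2^dN/C_3$, so $q\le1/4$ for large $C_3$. Put $\eta=C_4\gamma$, which is at most $1$ for small $\gamma$. Draw the $\theta_i$ independently with mean $q$, or with mean $q(1+\eta)$.

The two prior means of $H_u(f_\theta)$ are $O(H)$ and differ by at least $\eta H/4$. Both standard deviations are $O(H/\sqrt k)=O(\gamma H)$. By Chebyshev's inequality, for small $\gamma$ the following hold under either prior with probability at least $0.98$:

- at most $4k$ cubes are raised, so that $f_\theta\in\mathcal N(f)$;
- $H_u(f_\theta)$ is within $O(\gamma H)$ of its mean.

The implied constants do not depend on $C_4$. For large $C_4$, the procedure therefore distinguishes the two priors with both error probabilities at most $0.12$. Lemma A.3 with $\beta=3r$ gives

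$$n\gtrsim\frac1{q\gamma^2r^2}=\frac{M\rho^d}{Vr^2}\gtrsim\frac{\mu(r)\min\{r^d,V\}}{r^{d+2}V}\ge R_r.\qquad∎$$

### A.8 Proof of Theorem 6.1

*Step 1: A higher peak.* The map $r\mapsto H(f,r)$ is continuous and takes every positive value. Choose $r$ with $H(f,r)=C_5n$. Following Zhao (2026), draw $y$ with density $(\Delta(y)+r)^{-p}/H(f,r)$, and put

$$f_y=\max\{f,\ f^*+r-\|\cdot-y\|\}.$$

The gap function of $f_y$ is $\min\{\Delta+r,\|\cdot-y\|\}$. Therefore

$$H(f_y,\varepsilon)\le H(f,r)+\int(\|x-y\|+\varepsilon)^{-p}dx\le C_5n+C\varepsilon^{-2}.$$

*Step 2: The peak goes unnoticed.* Fix $x$ and put $a=\Delta(x)+r$. The difference $f_y(x)-f(x)$ lies in $[0,a]$ and vanishes unless $\|y-x\|<a$. On that ball, the slope margin gives $\Delta(y)+r\ge a/2$. Hence

$$\mathbb E_y\big(f_y(x)-f(x)\big)^2\le\frac{a^2(2a)^d(2/a)^p}{H(f,r)}=\frac{2^{d+p}}{C_5n}.$$

For large $C_5$, Lemma A.2 yields a point $y$ with $\mathrm{TV}(\mathbb P^n_f,\mathbb P^n_{f_y})\le0.1$. Under $f_y$, we have $\underline H\le C_5n+C\varepsilon^{-2}$ with probability at least $0.9$. Under $f$, the same event has probability at least $0.8$. ∎
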